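\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sh}{\operatorname{sh}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}

\title{Fairness from the Lower Eigenvectors:\\ Subspace HITS on Homophilic Networks of Large Outdegree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a link analysis algorithm that never sees group labels give a minority its proportional share of the top ranks in a homophilic network? We prove that subspace HITS, which scores a node by its squared entries in the first $k$ eigenvectors of $A^TA$, can do so when outdegrees are large. Consider the Biased Preferential Attachment Model with outdegree $d$, grown by a factor $L\to\infty$ from a regular expander seed to $N$ nodes, and let $\gamma\in(1/2,1)$ be the growth exponent of majority degrees. If $d\ge k^2L^\gamma\log N$ and $k/\log L\to\kappa\in(0,\infty]$, the minority's share of the top $m$ positions converges to an explicit number $S(\kappa)$, the same for every $m$ much larger than the seed and much smaller than $N$. The function $S$ is strictly increasing and crosses the population share at a single point $\kappa^*$. Thus about $\kappa^*\log L$ eigenvectors give asymptotically exact statistical parity, at ranks where the minority's share under degree, HITS and eigenvalue-weighted subspace HITS tends to zero. Density matters: if $d$ is below $L^\gamma$, and $k$ is below $N$, by a suitable power of $\log N$, the minority receives a vanishing fraction of the total score. Trimming the largest degrees gives parity for all $d\ge\log^4N$, at those of the above ranks that satisfy $m\gg Nd^{-1/3}$. The main tool is a Szeg\H{o}-type local law for preferential attachment in logarithmic time.
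\end{abstract}

\section{Introduction}

Rankings computed from links decide which pages, papers and people are seen. When a network grows by preferential attachment and its members favor their own group, the degrees of a minority grow with a smaller exponent than those of the majority. The minority then disappears from the top of the degree ranking, a phenomenon known as the glass ceiling~\cite{avin}. The usual remedies give the algorithm the group of each node and constrain its output or edit its input~\cite{tsiou,kariotakis,qin}. Such labels are often unavailable.

Stoica, Litvak and Chaintreau~\cite{stoica} examined how classical, label-free algorithms behave in this setting. Their mean-field analysis indicates that HITS reinforces the degree bias and that randomized HITS reproduces it. They also tested subspace HITS~\cite{ng}, which uses several eigenvectors in place of one, since a minority might be better represented further down the spectrum. Fairness varied erratically with the number of eigenvectors in their experiments, and they left open how many dimensions to use and how to choose them. We take up that problem: \textit{can additional eigenvectors remove the glass ceiling, and how many are needed for a fair ranking?}

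We answer this in the model of~\cite{stoica}, with the outdegree $d$ allowed to grow. For large $d$, the majority's accumulated advantage is carried by a single eigenvector, the one HITS uses. The following eigenvectors behave like waves in the logarithm of the arrival time. Together they give the $v$-th node a score proportional to $1/v$ in \emph{both} communities. The number of eigenvectors controls the ratio of the two constants of proportionality, and one choice makes them equal.

\paragraph{Our contributions:} The network grows from a regular expander on $n_0$ nodes to $N=Ln_0$ nodes, the minority has population share $r$, and majority degrees grow with exponent $\gamma$.
\begin{itemize}
\item For $d\ge k^2L^\gamma\log N$ and $k/\log L\to\kappa\in(0,\infty]$, we determine the top $m$ nodes of unweighted subspace HITS, up to $o(m)$ errors, whenever $n_0\ll m\ll N$. The minority share tends to $S(\kappa)$, which is below $r$ for $\kappa<\kappa^*$, equal to $r$ at $\kappa^*$, and between $r$ and $1/2$ for $\kappa>\kappa^*$. (Section~\ref{sec:theory})
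\item Under the same condition on $d$ and at the same ranks, weighting eigenvectors by $\lambda^s$ with $s\ge1$ makes the minority share vanish. The two weightings tested in~\cite{stoica} thus have opposite effects. (Section~\ref{sec:persist})
\item The density threshold $d\approx L^\gamma$ is sharp, up to logarithmic factors, for the minority's fraction of the total unweighted score. Below it, and in particular for fixed $d$ and a fixed seed, this fraction vanishes for every $k$ up to $N$ divided by a power of $\log N$. (Section~\ref{sec:persist})
\item A label-free trimming step gives parity for all $d\ge\log^4N$, at ranks $\max(n_0,Nd^{-1/3})\ll m\ll N$. (Section~\ref{sec:trim})
\end{itemize}
All results concern the random graph itself and use no mean-field approximation. The Appendix contains the full proofs.

\section{Background and Related work}

\subsection{Background and modeling choices}

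\paragraph{Link analysis algorithms.} Let $A_{wv}$ be the number of edges from $w$ to $v$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^TA$, with any orthonormal eigenvectors $\varphi_1,\varphi_2,\dots$. \textit{HITS}~\cite{kleinberg} ranks nodes by the principal eigenvector. \textit{Subspace HITS}~\cite{ng} ranks them by
\begin{equation}\label{eq:score}
a_v=\sum_{i=1}^k f(\lambda_i)\,\varphi_i(v)^2 .
\end{equation}
The experiments in~\cite{stoica} use $f=1$ and $f(\lambda)=\lambda^2$. We call the case $f=1$ \emph{unweighted}. Its scores sum to $k$ and are the rank-$k$ leverage scores of the columns of $A$~\cite{mahoney}.

\paragraph{Fairness.} Write $\sh(m)$ for the fraction of minority nodes among the $m$ highest ranked, with ties broken arbitrarily. As in~\cite{stoica}, statistical parity means that $\sh(m)$ equals the population share $r$, and a glass ceiling means that $\sh(m)\to0$.

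\subsection{Related work in fairness and spectra}

\paragraph{Fairness in link analysis ranking.} Avin et al.~\cite{avin} proved the glass ceiling for degrees, and Esp\'in-Noboa et al.~\cite{espin} studied minority ranks under PageRank in a related model. Antunes et al.~\cite{antunes} proved that directed PageRank has the same tail exponent in all communities, which does not by itself give proportional representation. Borgs et al.~\cite{borgs} proved that undirected PageRank inherits the community-dependent exponents of the degrees. The hope that extra dimensions help comes from fair PCA~\cite{samadi}, where the groups are known. We know of no earlier proof that a label-free link analysis algorithm attains parity in this model.

\paragraph{Spectra of growing networks.} In sparse scale-free graphs the leading eigenvectors localize around nodes of high degree~\cite{montealegre,buc}. Miller and Rysmakhanov~\cite{miller} study the bulk spectrum and the outlier eigenvalue of dense undirected Barab\'asi--Albert graphs. Catanzaro et al.~\cite{catanzaro} study the outlier eigenvectors of a scale-invariant random graph. Both split the adjacency matrix into mean and noise, as we do.

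Several of our tools are borrowed. Passing to logarithmic time is standard for growing networks~\cite{bjr}, as is stochastic approximation for the degree share of a community~\cite{jordan}. Our eigenvalue count is an analogue of the Szeg\H{o} and Avram--Parter theorems for Toeplitz matrices~\cite{bottcher}. Its node-by-node version is an analogue of the asymptotics of Christoffel functions~\cite{mnt}. We prove the versions we need directly.

\section{A theory of fairness in subspace HITS}\label{sec:theory}

\subsection{Model description and preliminaries}

\paragraph{The Biased Preferential Attachment Model (BPAM).} Fix $r\in(0,1/2)$ and $\rho\in(0,1)$. Nodes are named $1,\dots,N$ in order of arrival, and $D_v(t)$ is the total degree of $v$ at time $t$. The integers $n_0>d\ge1$ may depend on $N$.
\begin{itemize}
\item \textit{Seed:} the first $n_0$ nodes form a fixed digraph with all in- and outdegrees equal to $d$, whose adjacency matrix satisfies $\|A_0-\frac d{n_0}\mathbf 1\mathbf 1^T\|\le3\sqrt d$. The \emph{minimal seed} is the complete digraph on $d+1$ nodes.
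\item \textit{Communities:} every node $v$, in the seed or not, independently has color $c_v=R$ with probability $r_R=r$ and color $c_v=B$ with probability $r_B=1-r$.
\item \textit{Attachment with homophily:} node $w>n_0$ sends $d$ edges, independently, to earlier nodes. It picks $v$ with probability proportional to $H_{c_wc_v}D_v(w-1)$, where $H_{RR}=H_{BB}=1$ and $H_{RB}=H_{BR}=\rho$.
\end{itemize}
This is the model of~\cite{avin,stoica}, with the independent draws of~\cite{antunes,borgs}. The algorithms see neither colors nor arrival times. Put $L=N/n_0$ and $T=\log L$. Limits are taken as $N\to\infty$, and $x\ll y$ means $x/y\to0$. A sequence of ranks $m=m(N)$ is \emph{intermediate} if $n_0\ll m\ll N$.

For $a\in[0,1]$ define
\[
Z_R(a)=a+\rho(1-a),\qquad Z_B(a)=\rho a+1-a,\qquad K_c(a)=\sum_{c'}\frac{r_{c'}H_{c'c}}{2Z_{c'}(a)} .
\]
The limiting red share of the total degree is the unique zero $\alpha$ of $\Phi(a)=r/2+aK_R(a)-a$, and $r/2<\alpha<r$ (see~\cite{avin} and Lemma~\ref{lem:alpha}). We write $Z_c$ and $K_c$ for the values at $\alpha$. From $\Phi(\alpha)=0$ and $\alpha K_R+(1-\alpha)K_B=1/2$ we get
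\begin{equation}\label{eq:j}
j_R:=K_R-\frac12=-\frac{r-\alpha}{2\alpha},\qquad j_B:=K_B-\frac12=\frac{r-\alpha}{2(1-\alpha)},\qquad 0<j_B<|j_R| .
\end{equation}
Degrees of color $c$ grow with exponent $K_c$. We set $\gamma=K_B\in(1/2,1)$, so that the majority's power-law exponent is $\beta_B=1+1/\gamma$.

\subsection{Fairness in subspace HITS: a spectral analysis}

The answer depends on three $2\times2$ matrices indexed by colors:
\[
M_{c'c}=\frac{\sqrt{r_{c'}r_c}\,H_{c'c}}{2Z_{c'}},\qquad Q=M^TM,\qquad J=\operatorname{diag}(j_R,j_B).
\]
Note that $\det M=r(1-r)(1-\rho^2)/(4Z_RZ_B)>0$. For $\ell\ge0$ and $\xi>0$, let $\Omega=(\xi^2I+\ell^2J^2)^{-1/2}$ and let $\mathsf P_\ell(\xi)$ be the spectral projection of $\Omega Q\Omega$ onto $[1,\infty)$. Define
\begin{equation}\label{eq:nu}
\nu_c(\ell)=\frac1\pi\int_0^\infty \mathsf P_\ell(\xi)_{cc}\,d\xi,\qquad \nu=\nu_R+\nu_B,\qquad \ell_{\max}=\|MJ^{-1}\| .
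\end{equation}

\begin{proposition}\label{prop:S}
The functions $\nu_c$ are continuous, and $\nu$ is nonincreasing and positive exactly on $[0,\ell_{\max})$. Hence each $\kappa\in(0,\infty)$ determines a unique $\ell(\kappa)\in(0,\ell_{\max})$ with $\nu(\ell)/\ell=\kappa$. Set $\ell(\infty)=0$ and
\[
S(\kappa)=\nu_R(\ell(\kappa))/\nu(\ell(\kappa)).
\]
Then $S$ is continuous and strictly increasing on $(0,\infty]$, and
\[
0<S(0+)<r<S(\infty)=\frac{Q_{RR}+\det M}{\operatorname{tr}Q+2\det M}<\frac12 .
\]
In particular, exactly one $\kappa^*=\kappa^*(r,\rho)\in(0,\infty)$ satisfies $S(\kappa^*)=r$.
\end{proposition}

\begin{theorem}\label{thm:main}
Run unweighted subspace HITS with $k=k(N)$ eigenvectors on the BPAM. Assume that
\[
L\to\infty,\qquad k/\log L\to\kappa\in(0,\infty],\qquad d\ge k^2L^\gamma\log N .
\]
Put $S_R=S(\kappa)$ and $S_B=1-S(\kappa)$. For every intermediate $m$ the following hold.
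\begin{enumerate}
\item For each $\delta>0$, all but $o_P(m)$ of the nodes $v\le m$ have a score $a_v$ within a factor $1\pm\delta$ of
\[
\frac{k}{\log L}\cdot\frac{S_{c_v}}{r_{c_v}}\cdot\frac1v .
\]
\item The set of the top $m$ nodes differs from $\{v: v\le mS_{c_v}/r_{c_v}\}$ in $o_P(m)$ nodes. In particular, $\sh(m)\to S(\kappa)$ in probability.
\item The minority's fraction of the total score, $k^{-1}\sum_{c_v=R}a_v$, tends to $S(\kappa)$ in probability.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:parity}
Under the assumptions of Theorem~\ref{thm:main}, $\sh(m)\to r$ in probability if and only if $k\sim\kappa^*\log L$. For this choice and any intermediate $m$, the top $m$ nodes are the $m$ oldest nodes, up to $o_P(m)$ exceptions.
\end{corollary}

With the minimal seed and $k$ of order $\log L$, the assumptions on $L$ and $d$ hold whenever $N^{1/\beta_B}\log^3N\le d\ll N$. With a larger seed and slowly growing $L$, a polylogarithmic $d$ suffices. For $r=\rho=0.3$ the formulas give $1/\beta_B\approx0.34$, $S(0+)\approx0.02$, $S(\infty)\approx0.41$ and $\kappa^*\approx0.06$. Choosing $\kappa^*$ requires the two numbers $r$ and $\rho$, but no individual labels.

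The proof begins by separating signal from noise. Let $\alpha_t$ be the red share of the total degree $2dt$ at time $t$, and put
\[
p_w(c)=\frac{H_{c_wc}}{2(w-1)Z_{c_w}(\alpha_{w-1})},\qquad \Pi_c(t)=\prod_{n_0<w\le t}\bigl(1+p_w(c)\bigr).
\]
Given the past and $c_w$, the mean of $A_{wv}$ is $p_w(c_v)D_v(w-1)$. Write $\bar v=\max(v,n_0)$ and $d_v=D_v(\bar v)$, which is $2d$ in the seed and $d$ outside it. The signal is the matrix
\begin{equation}\label{eq:Abar}
\bar A_{wv}=\begin{cases} d_v\,p_w(c_v)\,\Pi_{c_v}(w-1)/\Pi_{c_v}(\bar v), & w>\bar v,\\ d/n_0,& w,v\le n_0,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
A subscript $W$ on a matrix means that the columns outside $W$ are set to zero. Let $W(\Lambda)=\{v:(N/\bar v)^{K_{c_v}}\le\Lambda\}$, so that $W(L^\gamma)$ contains all nodes.

\begin{proposition}\label{prop:noise}
For any deterministic $\Lambda=\Lambda(N)\ge1$,
\[
\|(A-\bar A)_{W(\Lambda)}\|^2=O_P\bigl((d+\log N)\Lambda\log N\bigr).
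\]
\end{proposition}

We then view $A$ from a single node $v$, in the coordinate $\log(w/v)$, and show that it converges to a translation-invariant operator. The score of $v$ is read off from the Fourier transform of that operator (Proposition~\ref{prop:local}). No eigenvalue gap is needed.

\paragraph{Intuition:} In logarithmic time, and after normalization, the edge from $w$ to an older node $v$ has weight about $M_{c_wc_v}(w/v)^{j_{c_v}}$. The glass ceiling is the difference in sign $j_R<0<j_B$: blue columns grow with the age gap and red columns decay. But all blue columns grow along the same vector, so this growth has rank one and uses up one eigenvector. What remains looks the same at every point of logarithmic time. Its eigenvectors spread their mass evenly over $\log v$, which gives the factor $1/v$ whatever the growth exponent. Slow waves span long age gaps and still favor the majority. Fast waves respond mainly to the links a node receives just after it arrives, and they give the minority more than its share. Adding eigenvectors shifts the balance from the first kind to the second.

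\section{Where the bias persists}\label{sec:persist}

Both the flat weights and the density matter in Theorem~\ref{thm:main}. Weights that grow at least linearly return control to the principal eigenvector.

\begin{theorem}\label{thm:ceiling}
Let $k\ge1$, $d\ge k^2L^\gamma\log N$, and let $m$ be intermediate. Then $\sh(m)\to0$ in probability for the indegree ranking, and for subspace HITS with $f(\lambda)=\lambda^s$ and any $s\ge1$. The case $k=1$ is HITS.
\end{theorem}

In sparser networks the noise in the columns of the oldest majority nodes is stronger than the waves, and it takes their place at the top of the spectrum.

\begin{theorem}\label{thm:sparse}
Let $\zeta=7/(K_B-K_R)$. If $d\le L^\gamma/\log^\zeta N$ and $1\le k\le N/\log^\zeta N$, then for unweighted subspace HITS
\[
\frac1k\sum_{c_v=R}a_v\to0\qquad\text{and}\qquad\min_{m>k/2}\sh(m)\to0\qquad\text{in probability.}
\]
\end{theorem}

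For $k\sim\kappa\log L$ with $\kappa\in(0,\infty)$, the minority's fraction of the total score therefore passes from $0$ to $S(\kappa)$ at $d=L^\gamma$, up to powers of $\log N$. With the minimal seed this threshold is $d=N^{1/\beta_B}$. Theorem~\ref{thm:sparse} does not assert that $\sh(m)$ vanishes at every rank.

\section{Trimming: a path to fairness in sparser networks}\label{sec:trim}

The obstacle in Theorem~\ref{thm:sparse} comes from nodes of very high degree. Removing such nodes is a classical remedy in spectral algorithms~\cite{feige}, and it needs no labels. We define \emph{trimmed subspace HITS} as follows.
\begin{enumerate}
\item Let $W$ be the set of nodes of total degree at most $d^{4/3}$. Put all other nodes at the top of the ranking.
\item Rank $W$ by~\eqref{eq:score} with $f=1$, using the eigenvectors of $A_W^TA_W$ whose eigenvalue is at least $(\ell(\kappa^*)\,d)^2$.
\end{enumerate}

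\begin{theorem}\label{thm:trim}
Let $d\ge\log^4N$ and $\max(n_0,Nd^{-1/3})\ll m\ll N$. The top $m$ nodes of trimmed subspace HITS are the $m$ oldest nodes, up to $o_P(m)$ exceptions. In particular, $\sh(m)\to r$ in probability.
\end{theorem}

\section{Conclusions and Future Directions}

In a BPAM of large outdegree, logarithmically many eigenvectors remove the effect of homophily on the intermediate ranks, without any node labels. The resulting order is seniority, the only attribute besides color that nodes have on arrival in this model.

Three questions remain. First, we have not determined the unweighted ranking for $2\le k\ll\log L$, nor at ranks comparable to $n_0$ or $N$. Second, our results are asymptotic in $\log L$, and $\kappa^*$ can be small. They do not prescribe $k$ for networks of the sizes tested in~\cite{stoica}, and finite-size corrections would be valuable. Third, in a model where nodes also differ in quality, one would like to know whether the lower eigenvectors remove the effect of color while keeping that of quality.

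\section{Appendix}

Throughout, $C$ denotes positive constants that do not depend on $N$, $d$, $n_0$ or $k$, and $x\asymp y$ means $C^{-1}\le x/y\le C$. Basis vectors are written $\be_v$ for nodes and $\be_c$ for colors, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{The limiting minority share}

\begin{lemma}\label{lem:alpha}
The function $\Phi$ has a unique zero $\alpha$ in $[0,1]$, and $r/2<\alpha<r$. For some $\eta\in(0,1/4]$ we have $\Phi(a)(a-\alpha)\le-\eta(a-\alpha)^2$ on $[0,1]$.
\end{lemma}

\begin{proof}
Clearly $\Phi>0$ on $[0,r/2]$. On $[r/2,r]$ we have $Z_R(a)\ge(r+\rho)/2\ge\sqrt{r\rho}$ and $Z_B(a)\ge(1+\rho)/2\ge\sqrt\rho$, so
\[
\Phi'(a)=\frac\rho2\Bigl(\frac r{Z_R(a)^2}+\frac{1-r}{Z_B(a)^2}\Bigr)-1\le-\frac r2 .
\]
On $[r,1]$,
\[
2\Phi(a)=r-a-(1-\rho)a(1-a)\,\frac{(1-\rho)(a-r)+\rho(1-2r)}{Z_R(a)Z_B(a)}<0 .
\]
So the zero is unique, and $\Phi(a)/(a-\alpha)$ extends to a continuous negative function on $[0,1]$.
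\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:S}]
Let $\mu_1>\mu_2$ be the eigenvalues of $Q-\ell^2J^2$, which are distinct because $Q_{RB}>0$. Put $\xi_i=\max(\mu_i,0)^{1/2}$. The matrix $\Omega Q\Omega-I$ is congruent to $Q-\ell^2J^2-\xi^2I$. Hence $\mathsf P_\ell(\xi)$ has rank two for $\xi<\xi_2$, rank one for $\xi_2<\xi<\xi_1$, and rank zero for $\xi>\xi_1$. Thus $\nu=(\xi_1+\xi_2)/\pi$, which is nonincreasing and is positive exactly for $\ell<\ell_{\max}$. Dominated convergence gives continuity of the $\nu_c$. It follows that $\ell(\kappa)$ is continuous and strictly decreasing, and that $S$ is continuous.

\emph{Monotonicity.} We have $Z_R<Z_B$ since $\alpha<1/2$. Also $(1-r)/Z_B-r/Z_R=2(K_B-K_R)/(1-\rho)>0$. Therefore
\[
4(Q_{BB}-Q_{RR})=\frac{(1-r)^2}{Z_B^2}-\frac{r^2}{Z_R^2}+r(1-r)\rho^2\Bigl(\frac1{Z_R^2}-\frac1{Z_B^2}\Bigr)>0 .
\]
Let $\ell>0$ and $z=\xi/\ell$. The top unit eigenvector $u$ of $\Omega Q\Omega$ satisfies $u_B^2-u_R^2=g(z)$, where
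\[
g=\frac h{\sqrt{1+h^2}},\qquad h=\frac{\omega Q_{BB}-Q_{RR}/\omega}{2Q_{RB}},\qquad \omega=\Bigl(\frac{z^2+j_R^2}{z^2+j_B^2}\Bigr)^{1/2}.
\]
By~\eqref{eq:j}, $\omega$ exceeds $1$ and strictly decreases in $z$. So $g$ is positive and strictly decreasing. With $z_i=\xi_i/\ell$,
\begin{equation}\label{eq:Sformula}
\kappa=\frac{z_1+z_2}\pi,\qquad 1-2S(\kappa)=\frac{1-z_2/z_1}{1+z_2/z_1}\cdot\frac1{z_1-z_2}\int_{z_2}^{z_1}g(z)\,dz .
\end{equation}
Now let $\ell$ decrease. The $z_i^2$ are the positive parts of the eigenvalues of $\ell^{-2}Q-J^2$, so $z_2$ does not decrease and $z_1$ strictly increases. The average of $g$ in~\eqref{eq:Sformula} therefore strictly decreases. Moreover, $\mu_1+\mu_2$ increases, while
\[
(\mu_1-\mu_2)^2=\bigl(Q_{BB}-Q_{RR}+\ell^2(j_R^2-j_B^2)\bigr)^2+4Q_{RB}^2
\]
decreases. So $z_2/z_1$ does not decrease, and $S$ is strictly increasing in $\kappa$.

\emph{The value at infinity.} At $\ell=0$,~\eqref{eq:nu} gives $\pi\nu_c=(Q^{1/2})_{cc}$. By the Cayley--Hamilton theorem, $Q^{1/2}$ is proportional to $Q+(\det M)I$. This gives the formula for $S(\infty)$, and $Q_{RR}<Q_{BB}$ gives $S(\infty)<1/2$. We have $S(\infty)>r$ because
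\[
\frac{Q_{RR}+\det M}r-\frac{Q_{BB}+\det M}{1-r}=\frac{1-\rho^2}4\Bigl(\frac1{Z_R}-\frac1{Z_B}\Bigr)\Bigl(\frac r{Z_R}+\frac{1-r}{Z_B}\Bigr)>0 .
\]

\emph{The value at zero.} By~\eqref{eq:Sformula}, $S(0+)$ is the squared red entry of the unit Perron vector of $|J|^{-1}Q|J|^{-1}$, so it is positive. Put $\alpha_R=\alpha$, $\alpha_B=1-\alpha$ and $q_{ic}=H_{ic}\alpha_c/Z_i$ for $i,c\in\{R,B\}$. The rows of $q$ sum to one. By~\eqref{eq:j}, $|J|^{-1}Q|J|^{-1}$ is proportional to the matrix $Q'_{cc'}=\sqrt{r_cr_{c'}}\sum_ir_iq_{ic}q_{ic'}$. For a positive vector $u$, the quantity
\[
\Theta(u)=\frac{(Q'u)_B}{u_B}-\frac{(Q'u)_R}{u_R}=Q'_{BB}-Q'_{RR}+Q'_{RB}\Bigl(\frac{u_R}{u_B}-\frac{u_B}{u_R}\Bigr)
\]
increases in $u_R/u_B$ and vanishes at the Perron vector. So it suffices to show that $\Theta(u)>0$ for $u=(\sqrt r,\sqrt{1-r})$. Let $t_i=\sum_cq_{ic}r_c$. Since $q_{BR}<\alpha<q_{RR}$, we have $t_B>t_R>0$ and $1-2q_{BR}>0$. Also $\sum_ir_iq_{iR}=2\alpha K_R<1/2$. Hence
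\[
\Theta(u)=\sum_ir_i(1-2q_{iR})t_i\ge t_R\sum_ir_i(1-2q_{iR})>0 .\qedhere
\]
\end{proof}

\subsection{Degree evolution in BPAM}

We reveal the seed's colors first. For each later node we reveal its color and then its edges, one at a time.

\begin{lemma}\label{lem:reg}
For each $\delta>0$ there is a constant $C$ such that, with probability at least $1-\delta-o(1)$, for both colors and all $n_0\le t\le N$,
\begin{gather}
C^{-1}\le\Pi_c(t)\,(n_0/t)^{K_c}\le C,\qquad |\alpha_t-\alpha|\le C(n_0/t)^{\eta/4},\label{eq:R1}\\
\bigl|\#\{v\le t:c_v=c\}-r_ct\bigr|\le\sqrt{t\log N}.\label{eq:R2}
\end{gather}
\end{lemma}

\begin{proof}
Hoeffding's inequality and a union bound give~\eqref{eq:R2}. Continue the process beyond time $N$. The increment $\alpha_{t+1}-\alpha_t$ has absolute value at most $1/(t+1)$ and conditional mean $\Phi(\alpha_t)/(t+1)$. By Lemma~\ref{lem:alpha}, $u_t=\mathbb E(\alpha_t-\alpha)^2$ satisfies
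\[
u_{t+1}\le\Bigl(1-\frac{2\eta}{t+1}\Bigr)u_t+\frac1{(t+1)^2},
\]
so $u_t\le C(n_0/t)^{2\eta}$. Thus $\Xi=\sum_{t\ge n_0}(t/n_0)^{\eta/2}|\alpha_t-\alpha|/t$ has bounded mean. If $|\alpha_t-\alpha|=x$, then $|\alpha_{t'}-\alpha|\ge x/2$ for $t\le t'\le t+xt/2$, so $\Xi\ge(t/n_0)^{\eta/2}x^2/8$. Markov's inequality now gives the bound on $\alpha_t$.

The variables $p_w(c)-K_c(\alpha_{w-1})/(w-1)$ are martingale differences of size $O(1/w)$. By Doob's inequality, the supremum of their partial sums has bounded second moment. Since $K_c(\cdot)$ is Lipschitz and $\log(1+p)=p+O(p^2)$, the quantity $|\log\Pi_c(t)-K_c\log(t/n_0)|$ is at most this supremum plus $C(1+\Xi)$.
\end{proof}

On the event~\eqref{eq:R1} we have $\bar A_{wv}\asymp(d/w)(w/\bar v)^{K_{c_v}}$ for $w>\bar v$. Summing squares gives $\|\bar A\be_v\|^2\le Cd^2\bar v^{-1}(N/\bar v)^{2\gamma-1}$ for blue $v$. Since $K_R<1/2$ and $2\gamma-1<\gamma$, we obtain
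\begin{equation}\label{eq:cols}
\|\bar A\be_v\|^2\le Cd^2/\bar v\quad\text{for red }v,\qquad \|\bar A_{W(\Lambda)}\|_F^2\le Cd^2\sum_{v\in W(\Lambda)}\frac{(N/\bar v)^{K_{c_v}}}{\bar v}\le Cd^2\Lambda .
\end{equation}

We use Freedman's inequality in the matrix form of~\cite[Corollary 1.3]{tropp}. Let a martingale of $n\times n$ matrices start at zero and have differences $X_i$ with $\|X_i\|\le b$. The probability that its norm ever reaches $x$, while the sums of the conditional means of $X_iX_i^T$ and of $X_i^TX_i$ both have norm at most $\sigma^2$, is at most $2n\exp(-x^2/(2\sigma^2+2bx/3))$.

\begin{lemma}\label{lem:mart}
Condition on the history up to time $t_0\ge n_0$. Let $V$ be a nonempty set of existing nodes of color $c$, with total degree $D_V(t)$, and put $Y_V(t)=\frac{D_V(t)\Pi_c(t_0)}{D_V(t_0)\Pi_c(t)}$. For all $x>0$,
\[
\mathbb P\Bigl(\sup_{t\ge t_0}|Y_V(t)-1|>x\Bigr)\le2\exp\Bigl(-\frac{d|V|x^2}{2+3x}\Bigr).
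\]
\end{lemma}

\begin{proof}
The increment $Y_V(w)-Y_V(w-1)$ is a sum of $d$ centered indicators, each multiplied by $\Pi_c(t_0)/(D_V(t_0)\Pi_c(w))$. This factor is known before the edges of $w$ are drawn, and it is at most $1/(d|V|)$. The conditional variances of the indicators sum to at most $p_w(c)D_V(w-1)$. So step $w$ contributes variance at most
\[
\frac{Y_V(w-1)}{d|V|}\Bigl(\frac{\Pi_c(t_0)}{\Pi_c(w-1)}-\frac{\Pi_c(t_0)}{\Pi_c(w)}\Bigr).
\]
Up to and including the first $w$ with $|Y_V(w)-1|>x$, these terms sum to at most $(1+x)/(d|V|)$. Apply Freedman's inequality with $n=1$.
\end{proof}

Take $V=\{v\}$, $t_0=\bar v$ and $x_N=15\max(\sqrt{\log N/d},\ \log N/d)$. The exponent in the lemma is then at least $3\log N$ in absolute value. With probability $1-o(1)$, therefore,
\begin{equation}\label{eq:R3}
|Y_v(t)-1|\le x_N\qquad\text{for all }v\le N\text{ and }t\ge\bar v .
\end{equation}
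If $d\gg\log N$, then~\eqref{eq:R1} and~\eqref{eq:R3} give
\begin{equation}\label{eq:deg}
D_v(N)\asymp d\,(N/\bar v)^{K_{c_v}}\qquad\text{for all }v.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Write $W=W(\Lambda)$. The seed rows contribute norm at most $3\sqrt d$. For $w>\bar v$, the conditional mean of $A_{wv}$ is $\hat A_{wv}=\bar A_{wv}Y_v(w-1)$. On~\eqref{eq:R1} and~\eqref{eq:R3}, the non-seed rows of $(\hat A-\bar A)_W$ have squared Frobenius norm at most $Cx_N^2d^2\Lambda\le C(d+\log N)\Lambda\log N$, by~\eqref{eq:cols}.

The non-seed rows of $(A-\hat A)_W$ form a martingale with one difference per edge, because membership of a node in $W$ is known once its color is. An edge from $w$ to $u$ contributes $(\be_w(\be_u-\mathbf q))^{\phantom T}$ read as the outer product $\be_w(\be_u-\mathbf q)^T$ restricted to the columns in $W$, where $\mathbf q$ is the conditional law of $u$. This has norm at most $\sqrt2$. The two variance sums are dominated by $dI$ and by the diagonal matrix with entries $\sum_w\hat A_{wv}$ for $v\in W$. On the same event, these entries are at most
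\[
(1+x_N)\,d_v\,\Pi_{c_v}(N)/\Pi_{c_v}(\bar v)\le C(d+\log N)\Lambda .
\]
Freedman's inequality with $n=N$ completes the proof.
\end{proof}

\paragraph{Convention.} Each proof below uses Proposition~\ref{prop:noise} for at most two values of $\Lambda$. Given $\delta>0$, these bounds and~\eqref{eq:R1},~\eqref{eq:R2},~\eqref{eq:R3} hold with fixed constants with probability at least $1-\delta-o(1)$. We prove our limits deterministically along an arbitrary sequence of such realizations. Since $\delta$ is arbitrary, convergence in probability follows. We write $E=A-\bar A$.

\subsection{A detailed analysis of subspace HITS}

The following local law is the core of the paper.

\begin{proposition}\label{prop:local}
Assume~\eqref{eq:R1} and~\eqref{eq:R2}. Let $\ell=\ell_N>0$ satisfy $\ell\to\ell_\infty\in[0,\ell_{\max})$ and $\ell^2n_0\gg\log N$. Let $W$ contain all nodes in $(n_1,N]$, where $n_0\le n_1\ll N$. Put
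\[
X=A_W/(\ell d),\qquad \bar X=\bar A_W/(\ell d),
\]
and suppose that $\varepsilon=\|X-\bar X\|\to0$. Let $P$ be the spectral projection of $X^TX$ onto $[1,\infty)$. Then there are vectors $\bs_v$, for $n_1<v\le N$, such that
\begin{enumerate}
\item[(i)] $\sum_{v>n_1}\|P\be_v-\bs_v\|^2\le C\varepsilon^2\bigl(\rank P+\ell^{-1}\log(N/n_1)\bigr)$;
\item[(ii)] $\|\bs_v\|^2\le C/(\ell v)$;
\item[(iii)] $r_{c_v}\ell v\,\|\bs_v\|^2-\nu_{c_v}(\ell_\infty)\to0$ for every sequence $v=v(N)$ with $n_1\ll v\ll N$.
\end{enumerate}
\end{proposition}

Since the sequence in (iii) is arbitrary, the convergence is uniform over any range $v_-\le v\le v_+$ with $n_1\ll v_-$ and $v_+\ll N$.

\begin{proof}
\emph{Step 1: localizing a column.} Fix $v>n_1$ of color $c$. If $ve^\ell>N$, put $\bb_v=0$. Otherwise, by~\eqref{eq:R2}, the interval $(v,ve^\ell]$ contains $n_v=(1+o(1))r_cv(e^\ell-1)\asymp\ell v$ nodes of color $c$. Let $\bb_v$ have entry $\Pi_c(u)/(n_v\Pi_c(v))$ at each such node $u$, and zero elsewhere.

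By the product form of~\eqref{eq:Abar}, in both cases $\bar X(\be_v-\bb_v)$ is supported in $(v,ve^\ell]$. By~\eqref{eq:R1}, its entries and those of $\bb_v$ are $O(1/(\ell v))$. So both vectors have squared norm at most $C/(\ell v)$.

Let $X^+=P(X^TX)^{-1}X^T$, with the inverse taken on the range of $P$. Then $X^+X=P$, $\|X^+\|\le1$ and $\rank X^+=\rank P$. Define
\begin{equation}\label{eq:sv}
\bs_v=P\bb_v+X^+\bar X(\be_v-\bb_v).
\end{equation}
This gives (ii). Moreover,
\[
P\be_v-\bs_v=X^+(X-\bar X)(\be_v-\bb_v),\qquad \|X^+(X-\bar X)\|_F^2\le\varepsilon^2\rank P .
\]
Summing over $v$ gives (i).

\emph{Step 2: logarithmic coordinates.} Let $n_1\ll v\ll N$. Passing to a subsequence, we may assume that $v$ has a fixed color. Put $x(t)=\ell^{-1}\log(t/v)$ and $\Gamma=\ell_\infty J$, with diagonal entries $\Gamma_c$. To the $i$-th node $u$ of color $c$ assign the interval $I_u=\bigl(x(i/r_c),\,x((i+1)/r_c)\bigr]$. Define an isometry $U$ from $\mathbb C^N$ into $\mathcal H=L^2(\mathbb R;\mathbb C^2)$ by
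\[
U\be_u=|I_u|^{-1/2}\,\mathbf 1_{I_u}\,\be_{c_u}.
\]
The intervals of each color eventually cover any compact set. The following estimates hold uniformly for nodes $u<w$ with $x(u)$ and $x(w)$ bounded. By~\eqref{eq:R2} and $\ell^2n_0\gg\log N$, the interval $I_u$ lies within $o(1)$ of $x(u)$, and $|I_u|=(1+o(1))/(r_{c_u}\ell u)$. By~\eqref{eq:R1}, $p_w(c)=(1+o(1))H_{c_wc}/(2Z_{c_w}w)$. Summing this estimate by parts, with~\eqref{eq:R2}, gives $\Pi_c(w-1)/\Pi_c(u)=(1+o(1))(w/u)^{K_c}$. Hence
\begin{equation}\label{eq:kernel}
\frac{\bar X_{wu}}{\sqrt{|I_w||I_u|}}=(1+o(1))\,M_{c_wc_u}\,e^{\Gamma_{c_u}(x(w)-x(u))} .
\end{equation}
So on compact sets the kernel of $U\bar XU^*$ converges, boundedly and almost everywhere, to $Me^{\Gamma(x-x')}\mathbf 1_{x>x'}$.

\emph{Step 3: test functions that do not see the boundary.} The limiting kernel may grow exponentially, so local convergence is not enough. We use vectors whose images stay in a bounded window. Let $y,z\in C_c^\infty(\mathbb R;\mathbb C^2)$ be supported in $(-h,h)$, and put
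\[
F=y'-\Gamma y,\qquad G=(M^T)^{-1}(-z'-\Gamma z).
\]
Let $\mathcal N=\{u:|x(u)|\le h\}$. For large $N$, the vectors $U^*F$ and $U^*G$ are supported on $\mathcal N$. Also $UU^*F\to F$ and $UU^*G\to G$.

Let $F_N$ be the projection of $U^*F$ orthogonal to the two vectors $(\mathbf 1_{c_u=c}/\Pi_c(u))_{u\in\mathcal N}$, for $c\in\{R,B\}$. After scaling, their images under $U$ converge to $e^{-\Gamma_cx}\mathbf 1_{[-h,h]}\be_c$. These two limits are linearly independent. They are orthogonal to $F$, because $e^{-\Gamma_cx}F_c=(e^{-\Gamma_cx}y_c)'$. Thus $UF_N\to F$. By~\eqref{eq:Abar}, $\bar XF_N$ vanishes before $\mathcal N$, and the two orthogonality conditions make it vanish after $\mathcal N$. Therefore~\eqref{eq:kernel} gives
\[
U\bar XF_N\to M\int_{-\infty}^xe^{\Gamma(x-x')}F(x')\,dx'=My\quad\text{in }\mathcal H .
\]

Likewise, let $G_N$ be the projection of $U^*G$ orthogonal to the two vectors $(p_w(c)\Pi_c(w-1))_{w\in\mathcal N}$. After scaling, their images converge to $e^{\Gamma_cx}\mathbf 1_{[-h,h]}M\be_c$. These limits are independent because $M$ is invertible, and orthogonal to $G$ because $e^{\Gamma_cx}(M^TG)_c=-(e^{\Gamma_cx}z_c)'$. Thus $UG_N\to G$. The vector $\bar X^TG_N$ vanishes after $\mathcal N$, and by orthogonality also before $\mathcal N$, including on the seed. Hence
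\[
U\bar X^TG_N\to\int_x^\infty e^{\Gamma(x'-x)}M^TG(x')\,dx'=z\quad\text{in }\mathcal H .
\]
Since $\varepsilon\to0$, both limits also hold with $X$ in place of $\bar X$.

\emph{Step 4: convergence of spectral projections.} Write $\hat F(\xi)=\int F(x)e^{-i\xi x}dx$. Let $\mathcal X$ be the Fourier multiplier with symbol $\mathcal X(\xi)=M(i\xi I-\Gamma)^{-1}$, on its maximal domain. It is unbounded when $\ell_\infty=0$. Its graph consists of the pairs $(y'-\Gamma y,My)$ with $y$ in the Sobolev space $H^1$. The graph of $\mathcal X^*$ consists of the pairs $((M^T)^{-1}(-z'-\Gamma z),z)$ with $z\in H^1$. On $\mathcal H\oplus\mathcal H$ consider the self-adjoint operators
\[
\mathcal D=\begin{pmatrix}0&\mathcal X\\ \mathcal X^*&0\end{pmatrix},\qquad \mathcal D_N=\begin{pmatrix}0&UXU^*\\ UX^TU^*&0\end{pmatrix}.
\]
Since $C_c^\infty$ is dense in $H^1$, the pairs $\Psi=(G,F)$ of Step 3 form a core for $\mathcal D$. For $\Psi_N=(UG_N,UF_N)$ we showed that $\Psi_N\to\Psi$ and $\mathcal D_N\Psi_N\to\mathcal D\Psi$. As $\|(\mathcal D_N\pm i)^{-1}\|\le1$, this gives $(\mathcal D_N\pm i)^{-1}(\mathcal D\pm i)\Psi\to\Psi$. The vectors $(\mathcal D\pm i)\Psi$ are dense, so the resolvents converge strongly. Consequently $\chi(\mathcal D_N)\to\chi(\mathcal D)$ strongly for every bounded continuous $\chi$~\cite[Theorems VIII.19 and VIII.20]{reed}.

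The points $\pm1$ are not eigenvalues of $\mathcal D$, because $\det(Q-\Gamma^2-\xi^2I)$ vanishes for only finitely many $\xi$. So the convergence extends to bounded $\chi$ that are continuous except at $\pm1$. Indeed, such a $\chi$ differs from a continuous function by at most a continuous bump $\chi_0$ around $\pm1$, and $\|\chi_0(\mathcal D_N)\Psi\|\to\|\chi_0(\mathcal D)\Psi\|$, which is small if the bump is narrow.

Take $\chi(t)=\mathbf 1_{|t|\ge1}$ and $\chi(t)=t^{-1}\mathbf 1_{|t|\ge1}$. It follows that $UPU^*$ and $UX^+U^*$ converge strongly to the multipliers $\mathcal P(\xi)$ and $\mathcal P(\xi)\mathcal X(\xi)^{-1}$, respectively. Here $\mathcal P(\xi)$ is the spectral projection of $\mathcal X(\xi)^*\mathcal X(\xi)$ onto $[1,\infty)$. It is conjugate to $\mathsf P_{\ell_\infty}(|\xi|)$ by a diagonal unitary matrix, so the two have the same diagonal.

\emph{Step 5: the score of one node.} Let $c=c_v$. By the estimates of Step 2, $\sqrt{r_c\ell v}\,U\bb_v\to b\,\be_c$ in $\mathcal H$, where
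\[
b(x)=\frac{\ell_\infty}{e^{\ell_\infty}-1}\,e^{(\Gamma_c+\ell_\infty)x}\,\mathbf 1_{[0,1]}(x)
\]
and the prefactor is read as $1$ if $\ell_\infty=0$. By~\eqref{eq:kernel} and the support property in Step 1,
\[
\sqrt{r_c\ell v}\,U\bar X(\be_v-\bb_v)\to y_0\,M\be_c,\qquad y_0(x)=e^{\Gamma_cx}\Bigl(1-\int_0^xe^{-\Gamma_cx'}b(x')\,dx'\Bigr)\mathbf 1_{[0,1]}(x).
\]
We have $y_0(0)=1$, $y_0(1)=0$ and $y_0'-\Gamma_cy_0=-b$ on $(0,1)$. Hence $(i\xi-\Gamma_c)\hat y_0=1-\hat b$. By~\eqref{eq:sv} and Step 4, $\sqrt{r_c\ell v}\,U\bs_v$ converges to the function with Fourier transform
\[
\mathcal P(\xi)\bigl(\hat b+(i\xi-\Gamma_c)\hat y_0\bigr)\be_c=\mathcal P(\xi)\be_c .
\]
By Plancherel's theorem, its squared norm is $\frac1{2\pi}\int_{\mathbb R}\mathcal P(\xi)_{cc}\,d\xi=\nu_c(\ell_\infty)$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell_0=\ell(k/T)$, so that $k=T\nu(\ell_0)/\ell_0$. Then $\ell_0\to\ell(\kappa)$ and $\ell_0\asymp T/k$. Fix $\theta$ near $1$ and put $\ell=\theta\ell_0$. We apply Proposition~\ref{prop:local} with all columns and $n_1=n_0$. Its assumptions hold: by Proposition~\ref{prop:noise} and $n_0>d$,
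\[
\varepsilon^2\le\frac{CL^\gamma\log N}{\ell^2d}\le\frac C{T^2},\qquad \frac{\ell^2n_0}{\log N}\ge\frac{T^2L^\gamma}C .
\]
Call the resulting projection $P_\theta$.

\emph{Counting eigenvalues.} Seed columns of $\bar A$ of the same color are equal. So $\bar X$ vanishes on a subspace of codimension at most two of the vectors supported on the seed. On that subspace $P_\theta=X^+(X-\bar X)$, which gives
\[
\sum_{v\le n_0}\|P_\theta\be_v\|^2\le2+\varepsilon^2\rank P_\theta .
\]
Use (iii) for $n_0e^{\sqrt T}\le v\le Ne^{-\sqrt T}$ and (ii) for the other $v>n_0$. With~\eqref{eq:R2}, this gives $\sum_{v>n_0,\,c_v=c}\|\bs_v\|^2=(\nu_c(\theta\ell(\kappa))+o(1))T/\ell$. Since $\rank P_\theta=\sum_v\|P_\theta\be_v\|^2$, (i) and the triangle inequality show first that $\rank P_\theta=O(T/\ell)$, and then that
\begin{equation}\label{eq:mass}
\frac1k\sum_{c_v=c}\|P_\theta\be_v\|^2\to\frac{\nu_c(\theta\ell(\kappa))}{\theta\,\nu(\ell(\kappa))} .
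\end{equation}
Sum over $c$ and recall that $\nu$ is nonincreasing. For fixed $\theta>1$ near $1$ and large $N$, we get $\rank P_\theta<k<\rank P_{1/\theta}$. Therefore
\begin{equation}\label{eq:sandwich}
\|P_\theta\be_v\|^2\le a_v\le\|P_{1/\theta}\be_v\|^2\qquad\text{for all }v .
\end{equation}
Letting $\theta\downarrow1$ in~\eqref{eq:mass} and~\eqref{eq:sandwich} proves part 3.

\emph{Individual scores.} The right side of (i) is now $O(1/(T\ell))=o(1/\ell)$. So for each $\delta>0$, all but $o(m)$ nodes of the whole graph satisfy $\|P_\theta\be_v-\bs_v\|^2\le\delta/(\ell m)$. Discard also the $o(m)$ nodes $v\le\sqrt{n_0m}$. For the remaining $v\le m$, apply (iii) and~\eqref{eq:sandwich}, and then let $\delta\downarrow0$ and $\theta\downarrow1$. Since $1/\ell_0=k/(T\nu(\ell_0))$, this proves part 1. Using (ii) in place of (iii) shows that, for each $\delta>0$, all but $o(m)$ nodes of the whole graph satisfy
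\begin{equation}\label{eq:tail}
a_v\le\frac kT\Bigl(\frac Cv+\frac\delta m\Bigr),
\end{equation}
with $C$ independent of $\delta$.

\emph{Ranks.} Fix $y>0$ and let $V_y=\{v:a_v\ge k/(yTm)\}$. By~\eqref{eq:tail}, only $o(m)$ members of $V_y$ exceed a large constant multiple of $m$. Part 1, applied to that multiple, shows that $V_y$ differs from $\{v:v\le ymS_{c_v}/r_{c_v}\}$ in $o(m)$ nodes. By~\eqref{eq:R2}, the latter set has $(yS_c+o(1))m$ nodes of color $c$. So for $y<1<y'$ and large $N$, the top $m$ nodes contain $V_y$ and are contained in $V_{y'}$. Letting $y,y'\to1$ proves part 2.
\end{proof}

Corollary~\ref{cor:parity} follows from part 2 and Proposition~\ref{prop:S}.

\subsection{A detailed analysis of weighted and sparse rankings}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Here $L\to\infty$, so $n_0>d\gg\log N$. By~\eqref{eq:R2}, the interval $(n_0,5m]$ eventually contains at least $2m$ blue nodes. By~\eqref{eq:deg}, their degrees are at least $d(N/m)^\gamma/C$. A red node with such a degree has $v\le CN(m/N)^{\gamma/K_R}=o(m)$. All outdegrees are equal, so this proves the claim for indegrees.

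Let $\bg_w=p_w(B)\Pi_B(w-1)\mathbf 1_{w>n_0}$ and $\bh_v=\mathbf 1_{c_v=B}\,d_v/\Pi_B(\bar v)$, and put $A'=\bar A-\bg\bh^T$. In a blue column, $A'_{wv}=0$ for $w>\bar v$. Hence~\eqref{eq:R1} and~\eqref{eq:j} give, for all $w$ and $v$,
\[
|A'_{wv}|\le Cd\,(\bar w\bar v)^{-1/2}\,e^{-j_B|\log(\bar w/\bar v)|}.
\]
Thus $\|A'\be_v\|\le Cd/\sqrt{\bar v}$, and the Schur test with weights $\bar v^{-1/2}$ gives $\|A'\|\le Cd$. Proposition~\ref{prop:noise} gives $\|E\|\le Cd/k$. For blue $v$,
\[
\|\bg\|\,\bh_v\asymp d\,\bar v^{-1/2}(N/\bar v)^{j_B}.
\]
Summing squares over the blue seed nodes shows that $\|\bg\|\|\bh\|\gg d$.

Let $\mathbf u_1,\dots,\mathbf u_k$ be left singular vectors of $A$ that match $\varphi_1,\dots,\varphi_k$. Since
\[
\|\bg\|\|\bh\|-Cd\le\|A\|=\|A^T\mathbf u_1\|\le|\langle\mathbf u_1,\bg\rangle|\,\|\bh\|+Cd,
\]
we eventually have $|\langle\mathbf u_1,\bg\rangle|\ge\|\bg\|/2$. Because $s\ge1$, the rescaled scores $\tilde a_v=a_v/\lambda_1^{s-1}$ satisfy
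\[
\langle\mathbf u_1,A\be_v\rangle^2\le\tilde a_v\le\sum_{i\le k}\langle\mathbf u_i,A\be_v\rangle^2 .
\]
Put $\omega=(N/m)^{j_B/2}\to\infty$ and $\tau=\omega d/\sqrt m$. Call $v$ exceptional if $\sum_{i\le k}\langle\mathbf u_i,E\be_v\rangle^2>\tau^2$. There are at most $k\|E\|^2/\tau^2=o(m)$ exceptional nodes. For large $N$, a non-exceptional blue node in $(n_0,5m]$ has $\tilde a_v^{1/2}\ge\omega\tau/C-\tau>2\tau$. By~\eqref{eq:cols}, a non-exceptional red node $v>m/\omega$ has $\tilde a_v^{1/2}\le Cd\sqrt{\omega/m}+\tau<2\tau$. So more than $m$ blue nodes precede all but $o(m)$ red nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $\bar k=\max(k,n_0)$. The assumptions give $N/\bar k\ge\log^\zeta N$, and $\zeta>7$. Put $m_1=\lceil\bar k\log^3N\rceil$ and $\Lambda_1=(N/m_1)^\gamma\to\infty$.

We first bound $\lambda_k$ from below. Let $V$ be the set of blue nodes in $(m_1,2m_1]$. Then $|V|\asymp m_1$ and $V\subseteq W(\Lambda_1)$. Apply Lemma~\ref{lem:mart} with $t_0=2m_1$ and $x=1/2$. Outside a further event of probability $o(1)$,
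\[
\|A_V\|_F^2\ge D_V(N)-d|V|\ge m_1d\Lambda_1/C .
\]
By~\eqref{eq:cols} and Proposition~\ref{prop:noise}, the squares of the $k$ largest singular values of $A_V$ sum to at most
\[
2\|\bar A_V\|_F^2+2k\|E_V\|^2\le Cd\Lambda_1(d+k\log^2N)=o(m_1d\Lambda_1).
\]
There are at most $m_1$ other nonzero singular values of $A_V$, and each has square at most $\lambda_k$. Hence $\lambda_k\ge d\Lambda_1/C$.

Let $V'$ be the set of red nodes $v>k/\log N$. Scores are at most $1$, so the other red nodes have total score $o(k)$. We have $V'\subseteq W(\Lambda_2)$ for $\Lambda_2=(N\log N/\bar k)^{K_R}$. The matrix $A^+=\sum_{i\le k}\lambda_i^{-1}\varphi_i\varphi_i^TA^T$ has rank $k$ and squared norm $1/\lambda_k$, and $a_v=\|A^+A\be_v\|^2$. Therefore
\[
\frac1k\sum_{v\in V'}a_v\le\frac{2\|\bar A_{V'}\|_F^2+2k\|E_{V'}\|^2}{k\lambda_k}\le\frac{Cd\log N}{k\Lambda_1}+\frac{C\Lambda_2\log^2N}{\Lambda_1}\le\frac{Cd\log^4N}{L^\gamma}+\frac{C\log^6N}{(N/\bar k)^{K_B-K_R}} .
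\]
The last step uses $k(N/\bar k)^\gamma\ge L^\gamma$. Both terms tend to zero, which proves the first claim.

For the second, order the scores as $a_{(1)}\ge\dots\ge a_{(N)}$, set $a_{(N+1)}=0$, and put $w_m=m(a_{(m)}-a_{(m+1)})\ge0$. Summation by parts gives
\[
\sum_mw_m=k,\qquad \sum_{m\le k/2}w_m\le k/2,\qquad \sum_mw_m\sh(m)=\sum_{c_v=R}a_v .
\]
Hence $\min_{m>k/2}\sh(m)\le2k^{-1}\sum_{c_v=R}a_v\to0$.
\end{proof}

\subsection{A detailed analysis of trimming}

\begin{proof}[Proof of Theorem~\ref{thm:trim}]
Put $\ell=\ell(\kappa^*)$, $n_1=\max(n_0,Nd^{-1/3})$ and $\Lambda=d^{7/20}$. By~\eqref{eq:deg} and $\gamma<1$, for large $N$ the set $W$ contains all nodes in $(n_1,N]$ and is contained in $W(\Lambda)$. Proposition~\ref{prop:noise} gives $\varepsilon^2\le C\Lambda\log N/d\to0$, and $n_0>d\gg\log N$. So Proposition~\ref{prop:local} applies.

By Weyl's inequality, $\bar X$ eventually has at least $\rank P$ singular values above $1/2$. Thus $\rank P\le4\|\bar X\|_F^2\le C\Lambda$ by~\eqref{eq:cols}. Since $\log(N/n_1)\le\log d$, the right side of (i) is at most $Cd^{-3/10}\log N\to0$.

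At most $n_1=o(m)$ nodes are trimmed. For the others, the arguments for individual scores and ranks in the proof of Theorem~\ref{thm:main} apply directly to $a_v=\|P\be_v\|^2$, with $\nu(\ell)/\ell$ in place of $k/T$. Finally $\nu_c(\ell)/\nu(\ell)=r_c$ by the choice of $\ell$. So the top $m$ nodes differ from $\{1,\dots,m\}$ in $o(m)$ nodes, and~\eqref{eq:R2} gives $\sh(m)\to r$.
\end{proof}

\end{document}
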